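\documentclass[12pt,letterpaper]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{natbib,url,enumerate}
\usepackage[top=2cm,bottom=2cm,left=2cm,right=2cm]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand*{\eps}{\tilde{\epsilon}}
\newcommand*{\G}{\overline{G}}

\begin{document}
\title{Adding a referee can bring back a bias of screening}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An editor accepts a paper if the average of $n$ referee reports passes a cutoff. Each report is the quality of the paper plus an error, and the errors are i.i.d.\ and independent of quality. Call $n$ unbiased if, under every prior, raising the cutoff weakly improves the accepted papers in the sense of first order stochastic dominance. Larger panels need not inherit this property. For every $k\geq2$, any set of integers that has least element $k$ and contains all $n\geq 2k$ is the set of unbiased sizes of some noise. At each other size, raising the cutoff over some range strictly worsens the accepted papers, under every nondegenerate prior on a given bounded interval.

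For every sufficiently large $k$, there is also a symmetric unimodal noise under which the bias of \cite{LL} and the reversal of \cite{CH} are impossible with $k$ referees, but both occur with $k+1$.
\end{abstract}

\section{Introduction}

\cite{LL} (LL) find that a stricter cutoff on a noisy signal may lower the expected quality of the items that pass it. \cite{CH} (CH) find that the posterior after a low signal may first order stochastically dominate (FOSD) the posterior after a high one. \cite{H} connects the two. He constructs one noise under which a stricter cutoff is worse in the FOSD order for every prior with a given bounded interval as its support, and applies this to an editor who screens papers using referee reports.

These results treat the evidence as a single signal. An editor worried by them could ask for more reports and average them. Averaging moves errors of finite variance toward the normal distribution, which produces neither anomaly. Suppose, then, that $k$ referees are enough to remove the bias under every prior. \emph{Can consulting more referees bring it back?}

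It can, for every $k\geq 2$. Theorem~\ref{thm:main} shows that if $k$ is the smallest unbiased panel size, then the sizes strictly between $k$ and $2k$ may be biased or unbiased in any pattern whatsoever. The range cannot be widened to include $2k$, which is always unbiased. At the biased sizes, the conclusion has the strong form in \cite{H}: it uses the FOSD order, and the same noise and cutoffs work for all nondegenerate priors on a given bounded interval. The proof encodes the pattern in the signs of the coefficients of powers of a polynomial, and then converts the polynomial into a distribution of rare errors. Theorem~\ref{thm:sym} uses a different construction to show that the reversal of CH can also return. It requires $k$ to be large, but its noise is symmetric and unimodal.

In probabilistic terms, the question is which convolution powers of a distribution have an increasing failure rate, or a log-concave density. Both properties are preserved by convolution \citep{BMP,I}, so they pass from $k$ to its multiples. The closest earlier work that I know concerns unimodality. \cite{BK} give densities whose high convolution powers fail to be unimodal, \cite{OR} give sufficient conditions for unimodality of high powers on the integers, and \cite{S} shows that the square of a unimodal law can have any number of modes. \cite{W} studies L\'evy processes that are strongly unimodal at all times. The signs of the coefficients of high powers of a polynomial are studied by \cite{MS}. I am not aware of an earlier example in which an increasing failure rate or a log-concave density is gained at one convolution power and lost at a later one.

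Section~\ref{sec:model} expresses the bias as a property of the total error. Section~\ref{sec:pattern} constructs the patterns, and Section~\ref{sec:sym} turns to symmetric unimodal noise.

\section{Screening by a panel}
\label{sec:model}

The variable of interest $X$ has prior cdf $F_X$. Referee $i$ reports $X+\eps_i$, where the $\eps_i$ are independent copies of a noise $\eps$ and are independent of $X$. The editor uses the average
\[
Z_n:=X+S_n/n,\qquad S_n:=\eps_1+\dots+\eps_n .
\]
Write $\G_n(y):=\Pr(S_n\geq y)$, and let $g_n$ be the pdf of $S_n$ when it exists. The likelihood of $X=x$ is $\G_n(n(z-x))$ given $Z_n\geq z$, and is proportional to $g_n(n(z-x))$ given $Z_n=z$.

The panel size $n$ is \emph{unbiased} if for every prior and all cutoffs $z_1<z_2$ that are passed with positive probability, $F_{X|Z_n}(\cdot|Z_n\geq z_2)$ weakly FOSDs $F_{X|Z_n}(\cdot|Z_n\geq z_1)$. It is \emph{biased on $[a,b]$} if there is a nonempty open interval of cutoffs, not depending on the prior, such that
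\begin{equation}
\label{bias}
F_{X|Z_n}(w|Z_n\geq z_1)<F_{X|Z_n}(w|Z_n\geq z_2)
\end{equation}
for all $z_1<z_2$ in that interval, every prior supported in $[a,b]$, and every $w$ with $0<F_X(w)<1$. For a nondegenerate prior, (\ref{bias}) implies the inequality $\mathbb{E}[X|Z_n\geq z_1]>\mathbb{E}[X|Z_n\geq z_2]$ of LL. The size $n$ is \emph{reversed on $[a,b]$} if the same statement holds with the events $Z_n=z_i$ in place of $Z_n\geq z_i$.

The first lemma collects standard facts. Its proof is the likelihood ratio argument of \cite{M}.

\begin{lemma}
\label{lem:ifr}
Suppose the noise has no atoms. Then $n$ is unbiased if and only if $\G_n$ is log-concave. The set of unbiased sizes is closed under addition.
\end{lemma}
\begin{proof}
If $\G_n$ is log-concave and $z_1<z_2$, then
\begin{equation}
\label{lr}
\frac{\G_n(n(z_2-x))}{\G_n(n(z_1-x))}
\end{equation}
is nondecreasing in $x$ where the denominator is positive. The two posteriors are therefore ranked in the likelihood ratio order, which implies FOSD.

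If $\G_n$ is not log-concave, then by continuity there are $y$ and $d>0$ with
\begin{equation}
\label{three}
\G_n(y)^2<\G_n(y-d)\,\G_n(y+d).
\end{equation}
Let $X$ be uniform on $\{0,d/n\}$. The odds of the high value are $\G_n(y-d)/\G_n(y)$ at the cutoff $y/n$. They fall to $\G_n(y)/\G_n(y+d)$ at the cutoff $(y+d)/n$, so $n$ is not unbiased.

The last claim is the theorem of \cite{BMP} that a sum of independent variables with log-concave survival functions has a log-concave survival function.\footnote{The case of nonnegative variables implies the general one: condition each variable on exceeding $-M$, translate, and let $M\to\infty$.}
\end{proof}

The next lemma upgrades a single instance of~(\ref{three}) to a bias under all priors on $[a,b]$. It uses the fact that convolutions and tail integrals of log-concave functions are log-concave \citep{P}.

\begin{lemma}
\label{lem:smooth}
Fix $a<b$ and a noise $\eps$, possibly with atoms. Let $\mathcal{B}$ be a finite set of sizes, each satisfying~(\ref{three}) at three continuity points of $\G_n$. Let $W$ be an independent standard normal variable. For $\sigma>0$ small and then $M$ large, the noise $M(\eps+\sigma W)$ has a smooth positive pdf and makes every $n\in\mathcal{B}$ both biased and reversed on $[a,b]$. Any $\G_n$ or $g_n$ that was log-concave remains so.
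\end{lemma}
\begin{proof}
Convolution with a normal pdf and rescaling both preserve log-concavity. For small $\sigma$, the finitely many strict inequalities~(\ref{three}) persist. For $n\in\mathcal{B}$, the new $\G_n$ is thus not log-concave, and hence neither is the new $g_n$. Both are smooth and positive, so each has a strictly convex logarithm on some interval. Choose $M$ so that after rescaling, these intervals are longer than $n(b-a)$.

There is then an open interval of $z$ such that $n(z-x)$ stays in the convexity interval of $\ln\G_n$ for all $x\in[a,b]$. For $z_1<z_2$ in it, (\ref{lr}) strictly decreases in $x\in[a,b]$, which gives~(\ref{bias}). The argument for $g_n$ is identical.
\end{proof}

\section{Every pattern between $k$ and $2k$}
\label{sec:pattern}

If $k$ is the smallest unbiased size, then Lemma~\ref{lem:ifr} rules out a bias at $2k$. The following theorem shows that nothing can be ruled out in between.

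\begin{thm}
\label{thm:main}
Fix $a<b$ and $k\geq2$. Let $U$ be any set of integers that has least element $k$ and contains every $n\geq2k$. There exists a noise with a smooth positive pdf such that every $n\in U$ is unbiased, and every positive integer $n\notin U$ is both biased and reversed on $[a,b]$.
\end{thm}
\begin{proof}
It suffices to treat the finitely many sizes $n<3k$. By Lemma~\ref{lem:ifr}, the larger ones then follow by adding multiples of $k$.

\medskip\noindent\emph{Step 1: a polynomial.}
We find $N=2m+1\geq3$ and a real polynomial $p$ of degree at most $N$ such that the coefficients in $p(x)^n=\sum_i c_i(n)x^i$ have the following properties for $n<3k$.
\begin{enumerate}[(i)]
\item $c_0(n)=1$, $c_1(n)=n$, $c_2(n)\leq n^2/2$, and $c_i(1)>0$ for $i\leq m$.
\item If $n\in U$, then $c_i(n)>0$ for all $i\leq N$.
\item If $n\notin U$, then $c_i(n)<0$ for some $i\in\{2,\dots,N\}$.
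\end{enumerate}
Choose a nondecreasing $V:[0,1]\to[0,1)$ that is zero on $[0,\frac12]$, is continuous and at least $\frac12$ on $(\frac12,1]$, and for $k\leq n<2k$ satisfies
\[
V(k/n)<k/n\ \text{ if } n\in U,\qquad V(k/n)>k/n\ \text{ if } n\notin U.
\]
On $(\frac12,1]$, a small piecewise linear perturbation of the identity will do. Put
\[
T(x):=\sum_{l=m+1}^{N}V\!\left(\frac lN\right)\frac{(kx)^l}{l!},
\]
and let $p$ be the Taylor polynomial of order $N$ of $e^x\left(1-e^{-kx}T(x)/k\right)$. For $m\geq2$, property (i) is immediate. Since $T^2$ is divisible by $x^{N+1}$, the power $p^n$ agrees with $e^{nx}-\frac nk e^{(n-k)x}T(x)$ through degree $N$. With $u:=k/n$, this gives for $i\leq N$
\[
c_i(n)=\frac{n^i}{i!}\left(1-\frac{B_i(u)}{u}\right),\qquad
B_i(u):=\sum_{l=0}^{i}\binom il u^l(1-u)^{i-l}\,V\!\left(\frac lN\right).
\]

If $n\geq k$, then $B_i(u)$ is the expectation of $V(Y/N)$ for $Y$ binomial with parameters $i,u$. Hence $B_i(u)\leq B_N(u)$. As in Bernstein's proof of the Weierstrass theorem, the law of large numbers gives $B_N(u)\to V(u)$ as $N\to\infty$, for $u\neq\frac12$. For large $N$, this proves (ii) and (iii) when $k\leq n<2k$. It also proves (ii) when $2k<n<3k$, where $V(u)=0$. If $n=2k$, then $B_N(\frac12)\leq V(1)/2<\frac12$ because $N$ is odd, so (ii) holds. Finally, if $n<k$, then $u>1$ and $B_{m+1}(u)\geq u^{m+1}/2>u$ for large $m$, which gives (iii). Fix $N$ large enough for all these cases.

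\medskip\noindent\emph{Step 2: a distribution of rare errors.}
Let $\phi_i$ be the pdf of a sum of $i$ independent uniform variables on $[0,1]$, and let $\delta_0$ be the unit mass at zero. For small $\iota>0$, set $\alpha:=\iota^{m+3/4}$ and $\lambda:=\iota^{m+1/2}$. As $\iota\to0$,
\begin{equation}
\label{orders}
\iota^{m+1}=o(\alpha),\qquad \alpha=o(\lambda),\qquad \alpha=o(\iota),\qquad \alpha\lambda=\iota^{N+1/4},\qquad \alpha^2=\iota^{N+1/2}.
\end{equation}
Define a finite signed measure on $[0,\infty)$ by
\[
\mu:=\Big(\delta_0+\sum_{i=1}^N c_i(1)\iota^i\phi_i\Big)*\Big(\delta_0+\alpha e^{-\lambda x}\mathbf{1}_{x>0}\Big).
\]
Then $\mu^{*n}=(\delta_0+h_n)*(\delta_0+e_n)$, where for $x\geq 0$,
\[
h_n(x):=\sum_{i=1}^{nN}c_i(n)\iota^i\phi_i(x),\qquad
e_n(x):=\alpha e^{-\lambda x}R_n(\alpha x),\qquad
R_n(y):=\sum_{l=1}^n\binom nl\frac{y^{l-1}}{(l-1)!}.
\]
Thus $\mu^{*n}$ consists of a unit atom at zero and the density $v_n:=h_n+e_n+h_n*e_n$.

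Because $0\leq R_n'\leq nR_n$ on $[0,\infty)$, we have $e_n'/e_n=-\lambda+O(\alpha)=-(1+o(1))\lambda$, uniformly in $x>0$. Consequently $e_n$ changes by a factor $1+o(1)$ over any interval of length $nN$. In particular, $e_n=(1+o(1))n\alpha$ on $[0,nN]$. The function $h_n$ is supported in $[0,nN]$ and $\int|h_n|=O(\iota)$. Therefore, uniformly over non-integer $x>0$,
\begin{equation}
\label{slope}
v_n=h_n+(1+o(1))e_n,\qquad v_n'=h_n'+n\alpha h_n-(1+o(1))\lambda e_n .
\end{equation}

By (i), the negative part of $h_1$ is $O(\iota^{m+1})=o(\alpha)$. So $v_1>0$ for small $\iota$, and $\mu$ is a positive measure. Put $H_n(x):=\mu^{*n}((-\infty,x])$. Note that $H_n=1+o(1)$ on $[0,nN]$, and that $(\ln H_n)''$ has the sign of $H_nv_n'-v_n^2$.

\medskip\noindent\emph{Step 3: $H_n$ is log-concave if $n\in U$.}
On $(0,1)$, (\ref{slope}) gives $v_n=n\iota+o(\iota)$ and $v_n'=c_2(n)\iota^2+o(\iota^2)$. By (i), $H_nv_n'-v_n^2<0$ there.

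We next show that $v_n'<0$ at every non-integer $x>1$. On $(i-1,i)$ with $i\geq2$, the functions $\phi_l$ with $l<i$ vanish, so $n\alpha h_n=o(\iota^{i+1})$. On this interval,
\[
\phi_i'(x)=-\frac{(i-x)^{i-2}}{(i-2)!}.
\]
There are four cases.
\begin{itemize}
\item On $(1,2)$, we have $h_n'=-c_2(n)\iota^2+O(\iota^3)$, and $c_2(n)>0$ by (ii).
\item Let $3\leq i\leq N-1$. On $[i-1,i]$, both $\phi_i'$ and $\phi_{i+1}'$ are continuous and nonpositive, the latter because $\phi_{i+1}$ is unimodal about $(i+1)/2\leq i-1$. They have no common zero there, since $\phi_i'$ vanishes only at $i$ and $\phi_{i+1}'(i)<0$. By (ii), $h_n'\leq-\kappa\iota^{i+1}+O(\iota^{i+2})$ for some $\kappa>0$ not depending on $\iota$.
\item On $(N-1,nN)$, the term $c_N(n)\iota^N\phi_N'$ is nonpositive. The rest of $h_n'+n\alpha h_n$ is $O(\iota^{N+1})$, which is negligible beside $\lambda e_n=(1+o(1))n\iota^{N+1/4}$.
\item On $(nN,\infty)$, we have $h_n=0$.
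\end{itemize}
In each case, (\ref{slope}) gives $v_n'<0$ for small $\iota$. The only discontinuity of $v_n$ on $(0,\infty)$ is a downward jump at $1$. Hence $v_n/H_n$ decreases on $(0,\infty)$, and $H_n$ is log-concave.

\medskip\noindent\emph{Step 4: $H_n$ is not log-concave if $n\notin U$.}
Take $i$ from (iii) and $x=i-\frac12$. By~(\ref{orders}), (\ref{slope}) and $i\leq N$,
\[
v_n'(x)=c_i(n)\phi_i'(x)\,\iota^i+o(\iota^i),\qquad v_n(x)^2=O(\iota^{2i}+\alpha^2)=o(\iota^i).
\]
Both $c_i(n)$ and $\phi_i'(x)$ are negative, so $\ln H_n$ is strictly convex near $x$ for small $\iota$.

\medskip
Fix $\iota$ small enough for all $n<3k$, and let $-\eps$ be distributed as $\mu$ divided by its total mass. Then $\G_n(y)$ is proportional to $H_n(-y)$. Lemma~\ref{lem:smooth}, with $\mathcal{B}$ the set of sizes outside $U$, and Lemma~\ref{lem:ifr} complete the proof.
\end{proof}

The exponential term in $\mu$ is a low, wide floor under the density. It is high enough to let $p$ have negative coefficients above degree $m$, yet flat enough to leave the slopes of all terms up to degree $2m+1$ visible. The ratio of these two degrees produces the factor two in the theorem.

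Steps 2--4 use only properties (i)--(iii), and the smallest case can be written down directly. For $m=1$ and $p(x)=1+x-0.45x^2+0.5x^3$,
\[
c_2(n)=\frac n2\,(n-1.9),\qquad c_3(n)=\frac n6\,(n-2.2)(n-3.5).
\]
Under the resulting noise, one referee is biased, two are unbiased, three are biased, and four or more are unbiased. More generally, the theorem gives a complete description up to twice the first unbiased size.

\begin{cor}
\label{cor:pattern}
Let $k\geq2$ and let $A\subseteq\{1,\dots,2k\}$ have least element $k$. There exists an atomless noise whose unbiased sizes in $\{1,\dots,2k\}$ are exactly $A$ if and only if $2k\in A$. In particular, the bias can disappear and return any prescribed finite number of times as referees are added one by one.
\end{cor}
\begin{proof}
Necessity is Lemma~\ref{lem:ifr}. For sufficiency, apply Theorem~\ref{thm:main} to $U=A\cup\{n:n\geq2k\}$. For exactly $j$ returns, take $k=2j$ and let $A$ consist of the even numbers from $k$ to $2k$.
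\end{proof}

The results leave open whether the bias can return at a size above $2k$. If it cannot, then Theorem~\ref{thm:main} lists all possible sets of unbiased sizes, apart from the empty set and the set of all positive integers.

\section{Symmetric unimodal noise}
\label{sec:sym}

The noise in Theorem~\ref{thm:main} is skewed, and its unbiased panels are only shown to be monotone in the cutoff. A stronger requirement is that $g_k$ be log-concave. Then, by the likelihood ratio argument in Lemma~\ref{lem:ifr}, the posterior increases both in the signal and in the cutoff, under every prior. This section shows that even this requirement does not protect the next panel size.

The construction starts from a log-concave function that has convolution powers of all positive real orders. Functions in the next lemma vanish on $(-\infty,0)$, and a hat denotes the Laplace transform.

\begin{lemma}
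\label{lem:levy}
There exist $\eta>0$, a bounded function $r$ that is positive on $(0,\infty)$, and nonnegative functions $f_t$ for $t>0$, such that, with $f:=f_1$,
\begin{enumerate}[(i)]
\item $f$ is log-concave, bounded and continuous on $[0,\infty)$, with $f(0)>0$;
\item $e^{-\lambda x}r(x)$ decreases in $x>0$ for all large $\lambda$;
\item $\hat f_t=\hat f^{\,t}$, and for all $\lambda,s>0$,
\begin{equation}
\label{lk}
\frac{\hat f(\lambda+s)}{\hat f(\lambda)}=\exp\left(-\int_0^\infty(1-e^{-sx})\,\frac{e^{-\lambda x}r(x)}{x}\,dx\right);
\end{equation}
\item for $1<t\leq1+\eta$, the function $f_t$ is continuous and is not log-concave.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\beta_*\in(1,2)$ solve $\beta+e^{-\beta}=2$. For $\beta\in(1,\beta_*]$, $\gamma\geq0$, $L\geq3$ and $c:=\gamma/L$, define on $[0,\infty)$
\[
q(x):=\frac{1+\beta\min\{x,1\}}{1+\beta},\qquad f(x):=q(x)\,e^{c\min\{x,L\}}.
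\]
Property (i) holds. Let $D:=f(0)\delta_0+f'(x)dx$, and define $r$ by $r*f=xf$. Differentiating gives the equivalent Volterra equation of the second kind
\begin{equation}
\label{volterra}
(r-1)*D=xf',
\end{equation}
which has a unique locally bounded solution. Write $r_0$ for the solution when $\gamma=0$, that is, when $f=q$. By uniqueness, $r(x)=e^{cx}r_0(x)$ on $(0,L)$.

\medskip\noindent\emph{Step 1: positivity of $r$.}
Solving~(\ref{volterra}) with $\gamma=0$ gives $r_0(x)=2-e^{-\beta x}$ on $(0,1)$, a jump of $-\beta$ at $1$, and
\begin{equation}
\label{delay}
r_0(1+)=2-\beta-e^{-\beta},\qquad r_0'(x)=\beta\,[r_0(x-1)-r_0(x)]\quad\text{for }x>1,\ x\neq2.
\end{equation}
For $x>1$, it follows that
\[
r_0(x)=e^{-\beta(x-1)}r_0(1+)+\int_1^x\beta e^{-\beta(x-s)}r_0(s-1)\,ds,
\]
a weighted average of earlier values. Induction over unit intervals gives $r_0(1+)\leq r_0\leq2$. The lower bound is positive for $\beta<\beta_*$ and tends to zero as $\beta\uparrow\beta_*$.

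The Paley--Wiener theorem \citep[Chapter 2, Theorem 4.1]{GLS} states that if $h\in L^1[0,\infty)$ and $1+\hat h$ has no zero in the closed right half-plane, then $\delta_0+h$ has a convolution inverse that is a finite measure on $[0,\infty)$. At $(\beta,\gamma)=(\beta_*,0)$, the transform of $D$ is proportional to $1+\beta(1-e^{-s})/s$. This is nonzero at $s=0$. Any other zero would satisfy $s+\beta=\beta e^{-s}$, which is impossible for $\operatorname{Re}s\geq0$ because then $|s+\beta|>\beta$. So $D$ is invertible at these parameters. Since $xf'$ is bounded and compactly supported, $r-1=D^{-1}*(xf')$ then tends to zero at infinity.

As $(\beta,\gamma)\to(\beta_*,0)$, the measure $D$ converges in total variation and $xf'$ converges in the supremum norm, both uniformly in $L\geq3$. Inversion is continuous in the Banach algebra of finite measures, so $r$ also converges in the supremum norm, uniformly in $L$. We may therefore fix $\gamma>0$, $\beta_0<\beta_*$ and $x_0\geq3$ such that for all $\beta\in(\beta_0,\beta_*)$ and $L\geq x_0$, the function $r$ is bounded and
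\[
r\geq\tfrac12,\qquad r_0\geq\tfrac12\qquad\text{on }[x_0,\infty).
\]
Together with $r=e^{cx}r_0$ on $(0,L)$, this bounds $r$ away from zero.

Write $\nu(x):=r_0(x)/x$. Choose $L$ large, then $\beta\in(\beta_0,\beta_*)$ close to $\beta_*$, and then $y_0\in(1,2)$ close to $1$, so that
\begin{equation}
\label{choice}
\gamma^2\left(\tfrac12\ln(L/x_0)-1\right)\geq4,\qquad \gamma L\,\nu(y_0)\leq1.
\end{equation}

By~(\ref{volterra}), $r=(1+\beta)(f+xf'-r*f')$. Here $r*f'$ is Lipschitz, because $r$ is bounded and $f'$ has bounded variation. On $(0,\infty)$, the function $f+xf'$ has a bounded derivative apart from downward jumps at $1$ and $L$. Since $r$ is bounded away from zero, (ii) follows.

\medskip\noindent\emph{Step 2: the convolution powers.}
The equation $r*f=xf$ says that $-(\ln\hat f)'=\hat r$, and integrating it gives~(\ref{lk}). By the L\'evy--Khintchine formula, $\hat f^{\,t}$ is the transform of a positive measure $f_t$ for every $t>0$. This measure has no atom at zero, as $\hat f(\infty)=0$. It satisfies $xf_t=t\,r*f_t$, so it has a density. This proves (iii). For $t>1$, the function $f_t=f*f_{t-1}$ is continuous, since $f$ is bounded and $f_{t-1}$ is locally integrable.

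Define the powers $q_t$ of $q$ in the same way. From now on, $t=1+\tau$ and $\tau\downarrow0$. Since $\hat q^{\,\tau}\to1$, we have $\int_0^xq_\tau\to1$ for every $x>0$. The identity $xq_\tau=\tau\,r_0*q_\tau$ shows that $q_\tau$ is continuous on $(0,\infty)$, and that for $x>1$,
\[
(xq_\tau)'(x)=\tau\left[q_\tau(x)-\beta q_\tau(x-1)+(r_0'*q_\tau)(x)\right],
\]
where $r_0'$ is the bounded pointwise derivative. Hence $q_\tau/\tau\to\nu$ on $(1,\infty)$, boundedly on compact sets, and $q_\tau'/\tau\to\nu'$ on $(2,\infty)$.

From $q_t=q*q_\tau$ we get $(1+\beta)q_t'(x)=q_\tau(x)+\beta\int_{x-1}^xq_\tau$. For fixed $x>L+1$, this shows that $q_t'(x)$ is nonnegative and $O(\tau)$. Using~(\ref{delay}) and $r_0\leq2$, it also gives
\begin{equation}
\label{second}
\frac{q_t''(x)}{\tau}\to\frac{\nu'(x)+\beta\nu(x)-\beta\nu(x-1)}{1+\beta}
=-\frac1{1+\beta}\left[\frac{r_0(x)}{x^2}+\frac{\beta r_0(x-1)}{x(x-1)}\right]\geq-\frac2{L^2}.
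\end{equation}

\medskip\noindent\emph{Step 3: failure of log-concavity.}
We have $e^{-cx}f(x)=q(x)+\psi(x-L)$, where $\psi(y):=(e^{-cy}-1)\mathbf{1}_{y>0}$. The transform of $e^{-cx}f_t(x)$ at $s$ is therefore $\hat q^{\,t}(1+e^{-sL}\hat\psi/\hat q)^t$. The ratio $\hat\psi/\hat q$ is the transform of $(1+\beta)\psi'*(\delta_0+\beta\mathbf{1}_{[0,1]})^{-1}$, whose $L^1$ norm with weight $e^{-sx}$ is below one for large $s$. So the binomial series converges in that norm. Its terms of order two and higher are supported in $[2L,\infty)$. For $y\in(1,2)$, it follows that
\[
\Phi(y):=e^{-c(L+y)}f_t(L+y)=q_t(L+y)+t(\psi*q_\tau)(y)=J+tI,
\]
where
\[
I:=\int_0^ye^{-c(y-s)}q_\tau(s)\,ds,\qquad J:=q_t(L+y)-t\int_0^yq_\tau .
\]
With derivatives of $q_t$ evaluated at $L+y$, put $K:=q_t''-ct\,q_\tau(y)$. Then $\Phi'=q_t'-ctI$ and $\Phi''=K+c^2tI$, so
\begin{equation}
\label{curv}
\Phi\Phi''-(\Phi')^2=tI\left(K+c^2J+2cq_t'\right)+JK-(q_t')^2.
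\end{equation}

Take $y=y_0$. Because $q\leq1$ with equality on $[1,\infty)$, the value $q_t(L+y_0)$ lies between $\int_0^Lq_\tau$ and $\int_0^{L+2}q_\tau$. Hence $J=O(\tau)$ and
\[
\liminf_{\tau\downarrow0} \frac J\tau\geq\int_{y_0}^L\nu-1\geq\tfrac12\ln(L/x_0)-1.
\]
Also $K=O(\tau)$ and $I\to e^{-cy_0}>0$. The last two terms of~(\ref{curv}) are thus $O(\tau^2)$, while (\ref{choice}) and (\ref{second}) give
\[
\liminf_{\tau\downarrow0}\frac{K+c^2J}{\tau}\geq\frac{-2-\gamma L\nu(y_0)+\gamma^2\left(\frac12\ln(L/x_0)-1\right)}{L^2}\geq\frac1{L^2}.
\]
So $(\ln f_t)''(L+y_0)>0$ for all small $\tau>0$, which proves (iv).
\end{proof}

The lemma yields an increasing L\'evy process whose pdf, proportional to $e^{-x}f_t(x)$, is log-concave at time $1$ but at no time in $(1,1+\eta]$. Giving each referee a time interval of length $1/k$ and symmetrizing leads to the following result.

\begin{thm}
\label{thm:sym}
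There is an absolute constant $\eta>0$ with the following property. For every $a<b$ and every integer $k\geq1/\eta$, there exists a noise with a smooth, positive, symmetric and unimodal pdf such that
\begin{enumerate}[(i)]
\item $g_k$ is log-concave, so with $k$ referees and any prior, the posterior weakly increases in the FOSD order both in the signal and in the cutoff;
\item every size $n$ with $k<n\leq(1+\eta)k$, in particular $n=k+1$, is both biased and reversed on $[a,b]$.
\end{enumerate}
\end{thm}
\begin{proof}
Take $\eta$, $r$ and $f_t$ from Lemma~\ref{lem:levy}. For large $\lambda$, let $\zeta_t$ and $\zeta_t'$ be independent with pdf $e^{-\lambda x}f_t(x)/\hat f(\lambda)^t$, and set $\eps:=\zeta_{1/k}-\zeta_{1/k}'$. Then $S_n$ is distributed as $\zeta_t-\zeta_t'$ with $t=n/k$. In particular, $g_k$ is a convolution of two log-concave functions and is log-concave.

The noise is symmetric and infinitely divisible. By~(\ref{lk}), its L\'evy density is $\ell(|x|)/|x|$, where $\ell(x)=e^{-\lambda x}r(x)/k$ is decreasing. Such a law, with or without an added normal component, is self-decomposable, and every self-decomposable law is unimodal \citep{Y}.

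Fix $t=n/k\in(1,1+\eta]$. For $x>0$,
\[
\G_n(x)=\frac{e^{-\lambda x}}{\hat f(\lambda)^{2t}}\int_0^\infty\!\!\int_0^\infty f_t(x+s+w)\,e^{-2\lambda s}f_t(s)\,e^{-\lambda w}\,ds\,dw
=C\,e^{-\lambda x}\,\mathbb{E}f_t(x+Y_\lambda).
\]
Here $C$ does not depend on $x$, and $Y_\lambda\geq0$ is the sum of a variable with pdf proportional to $e^{-2\lambda s}f_t(s)$ and an independent exponential variable with rate $\lambda$. As $\lambda\to\infty$, we have $\lambda\hat f(\lambda)\to f(0)>0$, and so
\[
\mathbb{E}e^{2Y_\lambda}=\left(\frac{\hat f(2\lambda-2)}{\hat f(2\lambda)}\right)^{t}\frac{\lambda}{\lambda-2}\to1.
\]
Thus $Y_\lambda\to0$ in probability, and $e^{Y_\lambda}$ is uniformly integrable for large $\lambda$. The function $f_t=f*f_{t-1}$ is continuous and satisfies $f_t(x)\leq(\sup f)\hat f(1)^{t-1}e^x$. Therefore $\mathbb{E}f_t(x+Y_\lambda)\to f_t(x)$ for each $x>0$.

Since $f_t$ is not log-concave and the factor $Ce^{-\lambda x}$ cancels from~(\ref{three}), that inequality holds at some three points for all large $\lambda$. Choose one $\lambda$ that works for the finitely many $n$ in (ii), and apply Lemma~\ref{lem:smooth}.
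\end{proof}

\section{Discussion}

A screener who has verified that cutoffs behave well with $k$ reports may rely on this with $2k,3k,\dots$ reports. The verification says nothing about the sizes from $k+1$ to $2k-1$, even though each additional referee is independent of the others and exactly as accurate. This applies equally to an editor who adds a third referee, a lender who averages one more credit score, and an admissions committee that gains a member. For large panels, assuming symmetric single-peaked errors does not secure the next size either.

The theorems concern the direction of the effect and give no lower bound on its size. In the construction for Theorem~\ref{thm:main}, the bias is small and occurs at cutoffs that almost every item passes. The constant $\eta$ in Theorem~\ref{thm:sym} is not computed, so that theorem does not settle whether the bias can return in a small panel under symmetric unimodal noise.

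\begin{thebibliography}{99}
\bibitem[Barlow et al.(1963)]{BMP} Barlow, R.~E., A.~W. Marshall, and F.~Proschan (1963). Properties of probability distributions with monotone hazard rate. \emph{Annals of Mathematical Statistics} 34(2), 375--389.
\bibitem[Brockett and Kemperman(1982)]{BK} Brockett, P.~L. and J.~H.~B. Kemperman (1982). On the unimodality of high convolutions. \emph{Annals of Probability} 10(1), 270--277.
\bibitem[Chambers and Healy(2011)]{CH} Chambers, C.~P. and P.~J. Healy (2011). Reversals of signal-posterior monotonicity for any bounded prior. \emph{Mathematical Social Sciences} 61(3), 178--180.
\bibitem[Gripenberg et al.(1990)]{GLS} Gripenberg, G., S.-O. Londen, and O.~Staffans (1990). \emph{Volterra Integral and Functional Equations}. Cambridge University Press.
\bibitem[Heinsalu(2020)]{H} Heinsalu, S. (2020). Reversals of signal-posterior monotonicity imply a bias of screening. \emph{Journal of Economic Theory} 188, 105073. arXiv:1910.03117.
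\bibitem[Ibragimov(1956)]{I} Ibragimov, I.~A. (1956). On the composition of unimodal distributions. \emph{Theory of Probability and Its Applications} 1(2), 255--260.
\bibitem[Lagziel and Lehrer(2019)]{LL} Lagziel, D. and E.~Lehrer (2019). A bias of screening. \emph{American Economic Review: Insights} 1(3), 343--356.
\bibitem[Michelen and Sahasrabudhe(2020)]{MS} Michelen, M. and J.~Sahasrabudhe (2020). A characterization of polynomials whose high powers have non-negative coefficients. \emph{Discrete Analysis}.
\bibitem[Milgrom(1981)]{M} Milgrom, P.~R. (1981). Good news and bad news: Representation theorems and applications. \emph{Bell Journal of Economics} 12(2), 380--391.
\bibitem[Odlyzko and Richmond(1985)]{OR} Odlyzko, A.~M. and L.~B. Richmond (1985). On the unimodality of high convolutions of discrete distributions. \emph{Annals of Probability} 13(1), 299--306.
\bibitem[Pr\'ekopa(1973)]{P} Pr\'ekopa, A. (1973). On logarithmic concave measures and functions. \emph{Acta Scientiarum Mathematicarum (Szeged)} 34, 335--343.
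\bibitem[Sato(1993)]{S} Sato, K. (1993). Convolution of unimodal distributions can produce any number of modes. \emph{Annals of Probability} 21(3), 1543--1549.
\bibitem[Watanabe(1991)]{W} Watanabe, T. (1991). On the strong unimodality of L\'evy processes. \emph{Nagoya Mathematical Journal} 121, 195--199.
\bibitem[Yamazato(1978)]{Y} Yamazato, M. (1978). Unimodality of infinitely divisible distribution functions of class $L$. \emph{Annals of Probability} 6(4), 523--531.
\end{thebibliography}

\end{document}
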